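# Minimum bases for semi-graphoid independency models: the complexity of the representation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-graphoid independency model is commonly represented by a basis, a set of statements from which the semi-graphoid rules generate the model. We determine how hard it is to find a smallest basis for the model generated by $k$ given statements, over an unrestricted number of variables. First, deciding whether two statements suffice is EXPTIME-complete. For every $\delta>0$, it is even EXPTIME-hard to distinguish this case from the one in which $k-k^{\delta}$ statements are needed. Second, a minimum basis can be computed in time doubly exponential in $k$, plus polynomial overhead, and every deterministic algorithm that comes within a constant factor of the minimum needs doubly exponential time in the worst case. These results use no unproved complexity assumption. Third, when the entire model is listed, minimisation remains NP-hard, even within a factor $2^{(\log N)^{1-\delta}}$ for a model of $N$ statements. The second and third results also hold for graphoids.

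**Keywords:** Conditional independence; Semi-graphoid axioms; Closure representation; Minimum basis; Computational complexity

## 1. Introduction

Probabilistic models over many variables are manageable largely because of the conditional independencies among these variables. Such independencies obey the semi-graphoid axioms [12], which can be read as rules for deriving new statements from known ones. An independency model of exponential size can thus often be stored as a short list of statements, called a *basis*. The *representation problem* asks for a small basis of a given model.

Studený [14] defined the complexity of a model as the least cardinality of a basis, and gave an algorithm that computes the basis of dominant statements. Baioletti, Busanello and Vantaggi [1] improved this algorithm. Lopatatzidis and van der Gaag [8] reduced its output further, but observed that the result can still be larger than the starting set. Other work has exploited stable independencies [16] and lattice structure [15]. Bolt and van der Gaag [2] bounded the size of bases of elementary statements, and constructed minimum ones for restricted models. These studies leave open what it costs to find a minimum basis, or one that is nearly minimum.

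The closest earlier lower bound is due to Matúš [11], who showed that semi-graphoid derivations can be exponentially long in the number of variables. This limits algorithms that carry out such derivations, but not algorithms in general. The hardness results for probabilistic implication [7,9] concern different closure operators.

In this paper we prove lower bounds for arbitrary deterministic algorithms. Let a model be given by $k$ statements, with the number of variables part of the input, and let $0<\delta<1$.

- It is EXPTIME-hard to distinguish models with a basis of two statements from models that need $k-k^\delta$ statements (Theorem 10). Returning the input unchanged has approximation ratio at most $k$, and no polynomial-time algorithm has a ratio asymptotically below $k/2$.
- As a function of $k$, finding a minimum basis takes time $2^{2^{\Theta(k)}}$, up to a polynomial in the input size. The same holds for approximation within any constant factor (Theorem 13).
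- If all $N$ statements of the model are supplied, it is still NP-hard to approximate the minimum within $2^{(\log N)^{1-\delta}}$ (Theorem 14). The cost of computing the closure is therefore not the only obstacle.

The proofs translate programs into sets of statements whose conditioning sets hold the memory of the program. For the second result, $O(m)$ statements are made to control $2^m$ memory cells.

Section 2 fixes our notation. Section 3 reviews two existing representations and gives the upper bound. Section 4 develops the translation, from which Section 5 derives the three theorems. Section 6 lists some remaining questions.

## 2. Independency models and their bases

Let $S$ be a set of $n$ variables. We denote union by juxtaposition and identify a variable with its singleton set. A *triplet* $\langle A,B\mid C\rangle$ consists of disjoint subsets of $S$ with $A,B\neq\varnothing$. It *mentions* the variables in $ABC$.

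**Definition 1.** A *semi-graphoid model* is a set of triplets closed under the following rules:

- G1: $\langle A,B\mid C\rangle$ yields $\langle B,A\mid C\rangle$ (symmetry);
- G2: $\langle A,BD\mid C\rangle$ yields $\langle A,B\mid C\rangle$ (decomposition);
- G3: $\langle A,BD\mid C\rangle$ yields $\langle A,B\mid CD\rangle$ (weak union);
- G4: $\langle A,B\mid CD\rangle$ and $\langle A,D\mid C\rangle$ yield $\langle A,BD\mid C\rangle$ (contraction).

A *graphoid model* is also closed under

- G5: $\langle A,B\mid CD\rangle$ and $\langle A,D\mid BC\rangle$ yield $\langle A,BD\mid C\rangle$ (intersection).

**Definition 2.** The *closure* $\overline J$ of a triplet set $J$ is the least semi-graphoid model containing $J$. A *basis* of a model is a triplet set whose closure is that model. We write $\operatorname{com}(J)$ for the least cardinality of a basis of $\overline J$.

A result *holds for graphoids* if it remains true when G5 is included in the closure throughout. A starting set of $k$ triplets is encoded as a $k\times n$ table.

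We will use one derived rule. If $A,A'\subsetneq U$ and $A\cap A'\ne\varnothing$, then

$$\langle A,U\setminus A\mid C\rangle,\ \langle A',U\setminus A'\mid C\rangle\quad\text{yield}\quad\langle A\cap A',\,U\setminus(A\cap A')\mid C\rangle.\tag{1}$$

The first premise gives $\langle A\cap A',U\setminus A\mid C\rangle$, which suffices if $A\subseteq A'$. Otherwise the second gives $\langle A\cap A',A\setminus A'\mid C(U\setminus A)\rangle$, and contraction applies.

## 3. Representations of semi-graphoid models

We review the representations by dominant and by elementary triplets, and then give an algorithm for minimum bases.

### 3.1. Dominant triplets

A triplet is *g-included* in another if it follows from it by G1–G3 [1]. The algorithm of [8] is designed to compute a *maximal non-symmetric basis*. This basis consists of the triplets of the model that are maximal under g-inclusion, with one triplet kept from each symmetric pair.

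**Example 1.** Let $S=\{0,1\}^k$. For each coordinate, let $J$ contain the triplet $\langle A,S\setminus A\mid\varnothing\rangle$, where $A$ is the set of variables with a zero in that coordinate. By (1), each variable is independent of all others jointly, and hence $\overline J$ contains every triplet. A maximal non-symmetric basis has one triplet for each bipartition of $S$. It has $2^{2^k-1}-1$ members, although $\operatorname{com}(J)\le k$. □

The example shows that dominant triplets can be a costly route to a small basis. It does not exclude a better route.

### 3.2. Elementary triplets

A triplet $\langle i,j\mid L\rangle$ with single variables $i,j$ is *elementary*. We write it as $(ij\mid L)$ and identify it with its transpose. The *parts* of $\theta=\langle A,B\mid C\rangle$ are the triplets $(ij\mid L)$ with $i\in A$, $j\in B$ and $C\subseteq L\subseteq ABC\setminus ij$. They form the set $\operatorname{el}(\theta)$, and $\operatorname{el}(J)$ is the union of these sets over $\theta\in J$.

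**Definition 3.** For distinct $i,j,l\notin L$, the *square* with *hub* $i$ consists of the *lower* members $(ij\mid L)$, $(il\mid L)$ and the *upper* members $(ij\mid lL)$, $(il\mid jL)$. A set $E$ of elementary triplets is *closed* if every square satisfies

- E1: if $(ij\mid L),(il\mid jL)\in E$, then all four members are in $E$.

It is *strongly closed* if every square also satisfies

- E2: if both upper members are in $E$, then all four members are in $E$.

The following lemma is due to Matúš [10] for semi-graphoids and to Peña [13, Lemma 1] for graphoids.

**Lemma 1.** *A triplet belongs to a semi-graphoid model if and only if all its parts do. The elementary triplets of a semi-graphoid (graphoid) model form a closed (strongly closed) set, and every such set arises in this way.*

A closed set containing $\operatorname{el}(J)$ thus bounds what can be derived from $J$. The *restriction* of $E$ to a set of variables consists of the members that mention only those variables. Restriction preserves both kinds of closedness, and there is a simple converse.

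**Lemma 2.** *Suppose that the variables of each member of $E$ lie within one of a number of sets, called patches. If the restriction of $E$ to every patch is strongly closed, then so is $E$.*

**Proof.** Both rules have an upper member among their premises, and an upper member mentions all variables of its square. □

Our lower bounds on $\operatorname{com}(J)$ use triplets that interact with no others, in the spirit of the lonely triplets of [8].

**Lemma 3.** *Let $\eta\in J$ be elementary, and let $E\supseteq\operatorname{el}(J)$. If both $E$ and $E\setminus\{\eta\}$ are closed, then every basis of $\overline J$ contains $\eta$. With strongly closed sets, this holds for graphoids.*

**Proof.** All parts of a basis lie in $E$. They cannot all lie in $E\setminus\{\eta\}$, since $\eta$ would then not be derivable. So $\eta$ is a part of some basis triplet $\theta$. If $\theta$ is not elementary, then $\eta$ lies in a square contained in $\operatorname{el}(\theta)$. This square splits into two pairs of premises for E1. The pair without $\eta$ lies in $E\setminus\{\eta\}$ and yields $\eta$, a contradiction. □

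### 3.3. Computing a minimum basis

**Lemma 4.** *For a set $J$ of $k$ triplets over $n$ variables, a minimum basis of $\overline J$ can be computed in time $2^{O(k\min(n,4^k))}+(kn)^{O(1)}$. This also holds for graphoids.*

**Proof.** Suppose that we replace the variables by pairwise disjoint, possibly empty, sets of variables, and discard triplets with an empty first or second component. Each instance of G1–G5 then becomes an instance of the same rule, or has a conclusion that is discarded or equals a premise. Such substitutions therefore preserve derivability.

Call two variables equivalent if they have the same position, out of four, in every triplet of $J$. Keeping one variable from each class gives a set $J'$ over $n'\le\min(n,4^k)$ variables. Deleting the other variables turns a basis of $\overline J$ into one of $\overline{J'}$. Replacing each kept variable by its class turns a basis of $\overline{J'}$ into one of $\overline J$.

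It thus suffices to minimise $J'$. There are $2^{O(kn')}$ sets of at most $k$ triplets, and the closure of each is computed in time $2^{O(n')}$. □

## 4. Computing with the derivational relation

We fix a set $T$ of at least two variables, called *cells*. All other variables are called *controls*. Section 4.1 introduces programs that operate on subsets of $T$, and the remaining subsections translate them into triplets.

### 4.1. Set programs

For $C\subseteq D\subseteq T$, let $[C,D]=\{K: C\subseteq K\subseteq D\}$. For a family $F\subseteq 2^T$ and a set $X\subseteq T$, let $F^X$ consist of the subsets of $T$ that agree outside $X$ with some member of $F$.

**Definition 4.** A *set program* has finitely many *registers*, possibly including a special register $\mathbf 1$, and rules of the forms

$$q\supseteq p\cap[C,D]\qquad\text{and}\qquad q\supseteq p^X\cap p',$$

where $q\neq\mathbf 1$, and $q\ne p$ in the first form. A *solution* assigns to each register $q$ a family $F_q\subseteq2^T$, such that all rules hold and $F_{\mathbf 1}=2^T$.

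The rules are monotone, so there is a least solution. We may view a set $K\subseteq T$ as a memory with one bit per cell, and a register as a program label. Then $K\in F_q$ in the least solution if and only if an alternating computation started at $q$ with memory $K$ has a finite accepting tree. Each of the following instructions takes $O(1)$ rules.

| Instruction at $q$ | Rules |
|---|---|
| accept | $q\supseteq\mathbf 1\cap[\varnothing,T]$ |
| test that given cells have given values, then go to $p$ | $q\supseteq p\cap[C,D]$ |
| guess new values for the cells in $X$, then go to $p$ | $q\supseteq p^X\cap\mathbf 1$ |
| assign given values to given cells | a guess followed by a test |
| branch existentially | two rules for $q$ |
| branch universally to $p$ and $p'$ | $q\supseteq p^\varnothing\cap p'$ |

### 4.2. Ports and wires

A family $F$ will be stored as the triplets $(uv\mid K)$, $K\in F$, for two controls $u,v$. To show that nothing unintended is derivable, we will construct strongly closed sets. Their restrictions to $T$ all equal one set $\mathcal B$, which is either empty or the set of all elementary triplets over $T$.

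We call $j$ a *partner* of $i$ in a set if the set contains some $(ij\mid L)$. Only squares in which $j$ and $l$ are partners of the hub need to be checked.

**Definition 5.** Let $u,v$ be controls, and let $E'$ be the restriction of a set $E$ to $Tuv$.

- The pair $(u,v)$ is an *output port carrying* $F$ if $E'=\mathcal B\cup\{(uv\mid K):K\in F\}$.
- It is an *input port accepting* $F$ if $E'$ contains $(uv\mid K)$ for all $K\in F$, and $u$ has no partner in $E'$ other than $v$.

An output port can be used in either order, and is also an input port.

Let $z_0,z_1,z_4,z_5$ be distinct controls. A *wire* from $(z_0,z_1)$ to $(z_4,z_5)$ with test $[C,D]$ consists of two new controls $z_2,z_3$ and the triplets

$$\omega_h=\langle z_{h+1},\,z_h(D\setminus C)\mid z_{h-1}C\rangle,\qquad h=1,2,3,4.$$

If no test is specified, it is $[\varnothing,T]$.

**Lemma 5.** *For $K\in[C,D]$, the wire and $(z_0z_1\mid K)$ yield $(z_4z_5\mid K)$.*

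*Let $E$ be a strongly closed set not mentioning $z_2,z_3$. Suppose that $(z_0,z_1)$ is an output port carrying $F$, and $(z_4,z_5)$ is an input port accepting $F'=F\cap[C,D]$. Add to $E$, for $h=1,\dots,4$, the parts of $\omega_h$ and the triplets*

$$(z_hz_{h+1}\mid K),\qquad(z_{h-1}z_h\mid z_{h+1}K),\qquad K\in F'.$$

*The resulting set is strongly closed, and its restriction to the old variables is $E$.*

**Proof.** The first claim follows by applying E1 at the hubs $z_1,\dots,z_4$ in turn.

Every added triplet mentions $z_2$ or $z_3$, except for the triplets $(z_4z_5\mid K)$, which were already in $E$. The restriction to the old variables is therefore $E$. By Lemma 2, it remains to check the four patches $Tuvw$ with $(u,v,w)=(z_{h-1},z_h,z_{h+1})$.

In such a patch, the members not mentioning $u$ form a strongly closed set. For $h=4$ they are a restriction of $E$. For $h<4$ they are a restriction of $E$ together with triplets on the pair $vw$, and neither $v$ nor $w$ has another partner among them.

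The only possible partner of $u$ in the patch is $v$. At a hub in $Tw$, a relevant square thus either does not mention $u$, or has $u$ in all its conditioning sets. In the latter case both premises are parts of $\omega_h$, and hence so are all four members.

At the hub $v$, the only possible partners are $u$ and $w$. Each pair of premises of the square with $L=K\subseteq T$ forces $K\in F'$, and then all four members are present. □

### 4.3. Intersecting and guessing

We will specify the next sets by tables. A row gives the condition under which a pair, with conditioning set $L$, belongs to the set. Pairs that are not listed never belong to it. In a condition, a control $a$ stands for "$a\in L$", and a family $F$ stands for "$L\cap T\in F$". The letters $t,t'$ range over distinct cells.

We check a table one hub at a time. A variable that is not a partner of the hub $i$ lies in all four conditioning sets of a relevant square or in none. We call it *fixed*, and may distinguish cases by it. If the condition for $ij$ is identically false in some case, we call $j$ *dead*. It is then fixed as well. A square satisfies E1 and E2 whenever the condition for $ij$ does not depend on $l$ and that for $il$ does not depend on $j$.

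For $X\subseteq T$, a *join* consists of six controls $a,b,e,x,y,z$ and the triplets

$$\langle y,bT\mid a\rangle,\quad\langle e,aT\mid by\rangle,\quad\langle z,eT\mid ay\rangle,\quad\langle x,zT\mid ey\rangle.$$

If $X\ne\varnothing$, it also contains $\langle X,z(T\setminus X)\mid y\rangle$ and $\langle X,z(T\setminus X)\mid xy\rangle$.

**Lemma 6.** *Let $F,G\subseteq2^T$. The join, together with $(ab\mid K)$ for $K\in F$ and $(xy\mid K)$ for $K\in G$, yields $(xz\mid K)$ for all $K\in F^X\cap G$.*

*The parts of the join lie in a strongly closed set with an input port $(a,b)$ accepting $F$, an input port $(x,y)$ accepting $G$, and an output port $(x,z)$ carrying $F^X\cap G$.*

**Proof.** From $(ab\mid K)$, the first four triplets give $(ab\mid yK)$, $(ae\mid yK)$, $(ez\mid yK)$ and $(xz\mid yK)$ in turn. For $t\in X$ and $K\subseteq T\setminus t$, the last two triplets contain $(zt\mid yK)$ and $(zt\mid xyK)$. Hence $(xz\mid yK)$ and $(xz\mid ytK)$ yield each other, and we obtain $(xz\mid yK)$ for all $K\in F^X$. With $(xy\mid K)$, this gives $(xz\mid K)$.

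For the second claim we take the following set.

| Pair | Condition |
|---|---|
| $ab$ | $\neg x\wedge F$ |
| $by$ | $a\vee\neg x$ |
| $ae$ | $y\wedge(b\vee F)$ |
| $ez$ | $y\wedge(a\vee b\vee F^X)$ |
| $xz$ | $a\vee(y\wedge(b\vee e))\vee(F^X\wedge(y\vee G))$ |
| $xy$ | $a\vee(\neg b\wedge\neg e\wedge G\wedge(\neg z\vee F^X))$ |
| $ty$ | $a$ |
| $te$ | $b\wedge(a\vee y)$ |
| $tz$ | $a\vee(y\wedge t\in X)$ |
| $tx$ | $(b\vee e)\wedge(a\vee y)$ |
| $tt'$ | $y\wedge\neg a$, or the triplet is in $\mathcal B$ |

The parts of the join and the three port properties can be read from the table. We check the hubs.

*Hub $a$.* The partners are $b,e$. One of them is dead unless $x\notin L$ and $y\in L$. In that case both $ab$-members have condition $F$, which implies both $ae$-members.

*Hub $b$.* The partners are $a,y$. If $x\in L$, then $a$ is dead. Otherwise $by$ is always true, and $ab$ does not depend on $y$.

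*Hub $y$.* The partners are $b,x$ and the cells. If $a\in L$, all conditions are true. Otherwise the cells are dead, and both upper members for $b,x$ are absent.

*Hub $e$.* The partners are $a,z$ and the cells. If $y\notin L$, then $a,z$ are dead and the other conditions are constant. If $b,y\in L$, all conditions are true. If $y\in L$ and $b\notin L$, the cells are dead, and both $ae$-members have condition $F$, which implies both $ez$-members.

*Hub $z$.* The partners are $e,x$ and the cells. If $a\in L$, or if $b,y\in L$, all conditions are constant. If $a,y\notin L$, every partner except $x$ is dead. In the remaining case, $ez$, $xz$ and $tz$ have the conditions $F^X$, $e\vee F^X$ and $t\in X$. The first implies the second, and none depends on a cell in $X$.

*Hub $x$.* The partners are $y,z$ and the cells. If $a\in L$, all conditions are constant. If $a\notin L$ and $L$ contains $b$ or $e$, then $y$ is dead. The other conditions are then true if $y\in L$, and the cells are dead if $y\notin L$. If $a,b,e\notin L$, the cells are dead. The members $(xy\mid L)$ and $(xz\mid yL)$ then have the conditions $G$ and $F^X$, and the other two have their conjunction.

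*Hub $t$.* The controls $a,b$ are fixed. If $a\notin L$, then $y$ is dead, and if $b\notin L$, then $e$ is dead. If $L$ contains $a$ or $y$, all conditions are constant once the fixed variables are specified. Otherwise all controls are dead, and only members of $\mathcal B$ remain. □

### 4.4. Generating all memory states

The register $\mathbf 1$ requires a port that carries $2^T$. The triplet $\langle u,vT\mid\varnothing\rangle$ does not provide one, because it makes the cells partners of $u$.

**Definition 6.** A *source* is a triplet set with two designated controls $u,v$, such that the set yields $(uv\mid K)$ for all $K\subseteq T$, and its parts lie in a strongly closed set in which $(u,v)$ is an output port.

We need two sources. The first never makes two cells partners. Let $T=\{t_1,\dots,t_r\}$. The *chain source* has controls $y_0,\dots,y_{2r+1}$ and contains $\langle y_1,y_0T\mid\varnothing\rangle$. For $2\le i\le 2r+1$ and $j=\lfloor i/2\rfloor$, it further contains

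$$\langle y_i,\,y_{i-1}(T\setminus t_j)\mid y_{i-2}\rangle\quad\text{and}\quad\langle y_i,\,y_{i-1}(T\setminus t_j)\mid y_{i-2}t_j\rangle.$$

**Lemma 7.** *For $\mathcal B=\varnothing$, the chain source is a source with port $(y_{2r},y_{2r+1})$.*

**Proof.** The two triplets for $i$ together contain $(y_{i-1}y_i\mid y_{i-2}K)$ for every $K\subseteq T$. By induction on $i$, all $(y_{i-1}y_i\mid K)$ are derivable.

Let every pair $y_{i-1}y_i$ have the condition "true". Let the pair $t_jy_i$ have the condition that $i<2j$, or that $L$ contains a *witness* $y_h$ with $2j\le h\le i-2$. This set contains the parts of the source and has the required port.

At a hub $y_i$, no condition depends on a partner. At a hub $t_j$, consider partners $y_i,y_{i'}$ with $i<i'$. The condition for $y_i$ does not depend on $y_{i'}$, and we may assume that it holds. If $y_i$ can serve as a witness for $y_{i'}$, then $i\ge2j$. So $L$ contains a witness for $y_i$, which also serves for $y_{i'}$. In either case, the condition for $y_{i'}$ does not depend on $y_i$. □

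The second source has only $O(\log|T|)$ triplets. Its controls are $x,y,z$ and $\Pi=\{\pi_t:t\in T\}$. We call $\{t,\pi_t\}$ a *block*, and write $\widehat U$ for the union of the blocks of the cells in $U$. Choose $\lceil\log_2|T|\rceil$ bipartitions $(U,V)$ of $T$ that together separate any two cells. For each of these, the *block source* contains $\langle\widehat U,\widehat V\mid\varnothing\rangle$ and $\langle\widehat U,\widehat V\mid y\rangle$. It further contains

$$\langle y,\Pi\mid\varnothing\rangle,\quad\langle y,\Pi\mid T\rangle,\quad\langle x,yT\mid\Pi\rangle,\quad\langle z,xT\mid y\rangle.$$

**Lemma 8.** *If $\mathcal B$ is the set of all elementary triplets over $T$, the block source is a source with port $(x,z)$.*

**Proof.** Fix a cell $t$, and let $R$ be the union of the other blocks. By (1), we have $\langle t\pi_t,R\mid\varnothing\rangle$ and $\langle t\pi_t,R\mid y\rangle$.

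The first of these gives $\langle\pi_t,T\setminus t\mid t\rangle$, which with $(\pi_ty\mid T)$ gives $(\pi_ty\mid t)$. We also have $(\pi_ty\mid\varnothing)$. The second gives $\langle\pi_t,R\mid y\rangle$ and $\langle\pi_t,R\mid yt\rangle$. Contraction now yields $\langle\pi_t,yR\mid\varnothing\rangle$ and $\langle\pi_t,yR\mid t\rangle$.

Hence $(\pi_ty\mid L)$ is derivable for every $L\subseteq T\Pi\setminus\pi_t$. By Lemma 1, we have $\langle y,\Pi\mid K\rangle$ for every $K\subseteq T$. With $(xy\mid\Pi K)$ this gives $(xy\mid K)$, and with $(xz\mid yK)$ we obtain $(xz\mid K)$.

The following set contains the parts of the source and has the required port. The pair $t\pi_t$ is not listed.

| Pair | Condition |
|---|---|
| $xy,\ xz,\ y\pi_t$ | true |
| $\pi_t\pi_{t'}$ | $\neg x$ |
| $t\pi_{t'}$ | $\neg x\vee\pi_t$ |
| $tx$ | $\pi_t$ |
| $tz$ | $y$ |
| $tt'$ | $(\neg x\vee\pi_t\vee\pi_{t'})\wedge(y\vee\neg z)$ |

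At the hubs $x,y,z$, no condition depends on a partner. At a hub $\pi_t$, the control $x$ is fixed. If $x\notin L$, all conditions are true. Otherwise all $\pi_{t'}$ are dead, and the remaining conditions are constant.

At a hub $t$, the controls $y$ and $\pi_t$ are fixed. If $y\notin L$, then $z$ is dead. So the condition for $tz$ and the factor $y\vee\neg z$ are constant in every case. If $\pi_t\in L$, all other conditions and factors are true. If $\pi_t\notin L$, then $x$ is dead. The remaining ones are then true for $x\notin L$. For $x\in L$, all $\pi_{t'}$ are dead and the remaining ones are constant. □

### 4.5. Translating a program

We now associate a triplet set $J_P$ with a set program $P$. The register $\mathbf 1$, if present, is the port of one of the two sources, which determines $\mathcal B$. Otherwise we take $\mathcal B=\varnothing$. Every other register is a pair of new controls. We write $(q\mid K)$ for the elementary triplet on the pair of $q$.

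A rule $q\supseteq p\cap[C,D]$ becomes a wire from $p$ to $q$ with that test. A rule $q\supseteq p^X\cap p'$ becomes a new join, with wires from $p$ to $(a,b)$, from $p'$ to $(x,y)$, and from $(x,z)$ to $q$. Apart from the source, $J_P$ has $O(1)$ triplets per rule.

**Lemma 9.** *Let $P$ be a set program.*

1. *In any semi-graphoid model containing $J_P$, the families $\{K:(q\mid K)\text{ is in the model}\}$ form a solution of $P$.*
2. *For every solution $F$, there is a strongly closed set $E(F)\supseteq\operatorname{el}(J_P)$ in which each register $q$ is an output port carrying $F_q$.*
3. *If $q$ occurs in no right-hand side, then $F_q$ affects only the members $(q\mid K)$ of $E(F)$.*

**Proof.** The first statement follows from the derivations in Lemmas 5–8.

For the second, take the set of the source, the set $\mathcal B\cup\{(q\mid K):K\in F_q\}$ for each other register, and the set of Lemma 6 for each join, with the families $F_p$ and $F_{p'}$. These sets have disjoint controls and all restrict to $\mathcal B$ on $T$. Their union is strongly closed by Lemma 2. Now add the wires one at a time. Lemma 5 applies because $F$ is a solution, and each addition leaves all ports unchanged.

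The sets for the joins and the additions for the wires depend only on registers in right-hand sides. This proves the third statement. □

## 5. The complexity of basis computation

We use two standard facts. Deterministic time $2^{O(s)}$ equals alternating space $O(s)$ for $s(m)\ge m$ [3]. By the time hierarchy theorem [6], $\mathrm P\ne\mathrm{EXPTIME}$, and some language is decidable in time $O(2^{2^m})$ but not in time $2^{O(2^{m/2})}$, where $m$ is the word length.

### 5.1. Deciding whether two triplets suffice

Our first reduction makes the entire model collapse to a very simple one when a computation accepts.

**Theorem 10.** *Deciding whether $\operatorname{com}(J)\le2$ is EXPTIME-complete. For every fixed $0<\delta<1$, it is EXPTIME-hard to distinguish sets $J$ of $k$ triplets with $\operatorname{com}(J)\le2$ from those with $\operatorname{com}(J)\ge k-k^\delta$.*

**Proof.** Membership in EXPTIME follows from Lemma 4. For hardness, take an alternating machine with one binary tape of polynomial length that accepts an EXPTIME-complete language. Let $w$ be an input word.

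*The program.* Let $T$ consist of two copies $Y,Y'$ of the tape. The program label records the state, the head position, and which copy is current. The program starts by guessing $Y$ and testing that it is the initial tape.

To write a symbol, it guesses the other copy and checks, position by position, that this is the current copy with the required change. Each position takes an existential choice between at most two tests. The other copy then becomes current. Reading and branching are directly available.

We obtain a program $P$ of polynomial size that uses only $X\in\{\varnothing,Y,Y'\}$. Its start register $\mathit{acc}$ contains $\varnothing$ in the least solution if and only if $w$ is accepted.

*The triplets.* Form $J_P$ with the chain source. For $h=1,2$, add new controls $g_h,c_h,d_h$, and wires with test $[\varnothing,\varnothing]$ from $\mathit{acc}$ to $(g_h,c_h)$ and to $(g_h,d_h)$. Add a set $Q$ of $s$ triplets $(u_iv_i\mid\varnothing)$ on $2s$ new controls, where $s$ is chosen below. Let $S$ be the set of all variables.

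We partition $S$ into classes $Z_1,\dots,Z_4$, such that the pair of each part lies in two different classes. Put $Y,d_1,d_2$ in $Z_3$, and put $Y'$ in $Z_4$. All other controls go to $Z_1$ or $Z_2$, with $g_1,c_2,u_i\in Z_1$ and $g_2,c_1,v_i\in Z_2$.

The pairs of controls form an edge in a register, a path in the source, and the cycle $a,b,y,x,z,e$ in a join. We colour each of these alternately. For each wire, we order its output port so that $z_0$ has the class of $z_4$, and then alternate along the wire. The controls $d_1,d_2$ are not paired with any cell, so the partition is as required.

Put $A_1=Z_1Z_3$, $A_2=Z_1Z_4$ and $B_h=S\setminus A_h$. We complete $J$ with the following triplets for $h=1,2$, which also pair only different classes:

$$(c_hd_h\mid g_h),\qquad\langle g_h,\,S\setminus Z_hc_hd_h\mid c_hd_h\rangle,\qquad\langle A_h\setminus g_1,\,B_h\setminus g_2\mid g_1g_2\rangle.\tag{2}$$

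The number $k_0$ of triplets outside $Q$ does not depend on $s$. We choose a polynomially bounded $s\ge\max(8,|w|,k_0^{1/\delta})$. Then $k=k_0+s$ satisfies $s\ge k-k^\delta$.

*Suppose that $w$ is accepted.* The wires give $(g_hc_h\mid\varnothing)$ and $(g_hd_h\mid\varnothing)$. The first triplet of (2) then gives $(g_hd_h\mid c_h)$, and hence $\langle g_h,c_hd_h\mid\varnothing\rangle$. The second gives $\langle g_h,S\setminus Z_h\mid\varnothing\rangle$.

In particular, we have $\langle g_1,B_h\mid\varnothing\rangle$ and $\langle A_h\setminus g_1,g_2\mid g_1\rangle$. Contracting the latter with the third triplet of (2) gives $\langle A_h\setminus g_1,B_h\mid g_1\rangle$. Contracting this with the former gives $\langle A_h,B_h\mid\varnothing\rangle$.

By (1), the two triplets $\langle A_h,B_h\mid\varnothing\rangle$ make each class independent of its complement. They thus yield every elementary triplet whose pair lies in different classes, and therefore all of $J$. So they form a basis of $\overline J$.

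*Suppose that $w$ is rejected.* Let $Q'\subseteq Q$. Take the set of Lemma 9 for the least solution, add the four new wires by Lemma 5 with $F'=\varnothing$, and add $Q'$. The result $E$ is closed, and contains neither $(g_hc_h\mid\varnothing)$ nor $(g_hd_h\mid\varnothing)$.

Call a set of variables *mixed* if it includes $c_hd_h$ for some $h$, or meets both $g_1c_1d_1$ and $g_2c_2d_2$. No member of $E$ mentions a mixed set. Call $L$ *open* if, for both values of $h$, it contains $g_h$ or includes $c_hd_h$. We extend $E$ by

- ($\alpha$) the two triplets $(c_hd_h\mid g_h)$;
- ($\beta_h$) all triplets $(g_hj\mid L)$ with $c_hd_h\subseteq L$, for $h=1,2$;
- ($\gamma$) all triplets $(ij\mid L)$ with $L$ open.

These include the parts of (2), and each mentions a mixed set. To verify E1, let $\lambda=(ij\mid L)$ and $\mu=(il\mid jL)$ be in the extended set.

If $\mu\in E$, then $\lambda$ does not mention a mixed set. So $\lambda\in E$, and the square lies in $E$. If $\mu$ were of type $\alpha$, then $\lambda$ would be $(g_hc_h\mid\varnothing)$ or $(g_hd_h\mid\varnothing)$, which are absent.

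Otherwise $\mu$ is of type $\beta$ or $\gamma$, and $jL$ is mixed. Then $\lambda$ is neither in $E$ nor of type $\alpha$. If $\lambda$ is of type $\gamma$, or of type $\beta_h$ with $i=g_h$, the whole square is of that type. In the remaining case, $j=g_h$ and $c_hd_h\subseteq L$. Then $(ij\mid lL)$ is of type $\beta_h$, and $(il\mid L)$ has the type of $\mu$.

The extended set is thus closed for every $Q'\subseteq Q$. By Lemma 3, every basis of $\overline J$ contains $Q$, and so $\operatorname{com}(J)\ge s$. □

The reduction also applies to the basis of Section 3.1, even when that basis is very small.

**Corollary 11.** *Consider a deterministic algorithm that returns a basis of $\overline J$ for every $J$, and let $0<\delta<1$.*

1. *If it runs in polynomial time, there are sets $J$ with arbitrarily large $k=|J|$ and $\operatorname{com}(J)\le2$ for which it returns at least $k-k^\delta$ triplets.*
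2. *If it always returns a maximal non-symmetric basis, it does not run in polynomial time on the inputs for which that basis has seven triplets.*

**Proof.** If the first statement failed, the algorithm would decide all sufficiently long words $w$ in polynomial time.

For the second, suppose that $w$ is accepted. A triplet then belongs to $\overline J$ exactly when no class meets both its first and its second component. The maximal triplets correspond to the seven bipartitions of the four classes. If $w$ is rejected, every basis has at least eight triplets. Running the algorithm with a polynomial time limit would again decide $w$. Both conclusions contradict $\mathrm P\neq\mathrm{EXPTIME}$. □

### 5.2. The dependence on the number of triplets

The program above has separate rules for each tape position. We now remove this dependence, by exploiting that one rule can guess or test arbitrarily many cells.

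**Lemma 12.** *Let a language be decidable in time $O(2^{2^m})$. From a word $w$ of length $m$, one can construct in time $2^{O(m)}$ a set program with $O(m)$ rules and $\Theta(2^m)$ cells, whose start register contains $\varnothing$ in the least solution if and only if $w$ is in the language.*

**Proof.** The language is accepted by an alternating machine $\mathcal A$ with one binary tape of length $2^r$, where $r=m+O(1)$. Our cells form two arrays $Y,Y'$, indexed by $\{0,1\}^r$, and a short tape of length $O(m)$.

Any fixed alternating machine working on the short tape can be simulated with $O(m)$ rules, using one label for each state and head position. We give such a machine, the *controller*, two operations on arrays. It calls them with its head on the first cell, so there are only $O(1)$ labels from which they are called.

The first operation guesses an entire array, and takes one rule.

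The second reads $Y[i]$, or likewise $Y'[i]$, for an address $i$ stored in a fixed part of the short tape. It chooses a bit $\sigma$ existentially and then branches universally. One branch continues with the answer $\sigma$, with the memory unchanged. The other branch verifies the answer as follows.

1. For $h=1,\dots,r$, it determines the address bit $i_h$ by a choice between two tests. It then guesses all cells $Y[j]$ with $j_h\ne i_h$.
2. It tests that all cells of $Y$ equal $\sigma$, and accepts.

The guesses can change every cell of $Y$ except $Y[i]$. The verification therefore succeeds if and only if $Y[i]=\sigma$. It takes $O(r)$ rules.

The controller can now also write. To set $Y[i]$ to $\sigma$, it guesses $Y'$ and runs through all addresses with a counter on the short tape. Using reads, it checks that $Y'[i]=\sigma$ and that $Y'[j]=Y[j]$ for $j\neq i$. It then exchanges the roles of the arrays.

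The program first assigns $w$ to the short tape. The controller copies it to the array, and simulates $\mathcal A$ while keeping the head position of $\mathcal A$ on the short tape. The controller does not depend on $w$, so the total number of rules is $O(m)$. □

With the block source, this lemma shows that the doubly exponential bound of Lemma 4 cannot be avoided.

**Theorem 13.** *For $k$ triplets over $n$ variables, a minimum basis can be computed in time $2^{2^{O(k)}}+(kn)^{O(1)}$. For every constant $\rho\ge1$, there is an $\varepsilon>0$ such that no deterministic algorithm with running time $2^{2^{\varepsilon k}}n^{O(1)}$ always returns a basis of at most $\rho\operatorname{com}(J)$ triplets. Both statements also hold for graphoids.*

**Proof.** The upper bound is Lemma 4. For the lower bound, take a language decidable in time $O(2^{2^m})$ but not in time $2^{O(2^{m/2})}$. Extend the program of Lemma 12, with start register $\mathit{acc}$, by new registers $p,q$ and the rules

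$$p\supseteq\mathit{acc}\cap[\varnothing,\varnothing],\qquad q\supseteq p^T\cap\mathbf 1.$$

In the least solution, $F_q=2^T$ if $w$ is in the language, and $F_q=\varnothing$ otherwise. Form $J_P$ with the block source. It has $O(2^m)$ variables and at most $cm$ triplets, for a constant $c$.

Let $s=\lfloor\rho cm\rfloor+1$. Let $J$ consist of $J_P$ and $s$ distinct triplets $(q\mid K)$, which exist for all large $m$.

If $w$ is in the language, the added triplets follow from $J_P$, and $\operatorname{com}(J)\le cm$. If it is not, we can replace $F_q$ in the least solution by any family and still have a solution. By Lemmas 9 and 3, every basis then contains all $s$ added triplets. Since the sets $E(F)$ are strongly closed, this also holds for graphoids.

An algorithm with ratio $\rho$ therefore returns fewer than $s$ triplets exactly when $w$ is in the language. We have $k\le(\rho+1)cm+1$. With $\varepsilon=1/(3(\rho+1)c)$, the stated running time would decide the language in time $2^{O(2^{m/2})}$, a contradiction. □

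### 5.3. Models that are listed in full

Finally, we suppose that the closure has already been computed. Let $\varphi$ be a formula built from variables by $\wedge$ and $\vee$, and let $\operatorname{opt}(\varphi)$ be the least number of true variables in a satisfying assignment. Dinur and Safra [5] showed that, for every fixed $\delta>0$, approximating $\operatorname{opt}(\varphi)$ within a factor $2^{(\log|\varphi|)^{1-\delta}}$ is NP-hard. The replication and feedback in the first step below are familiar from reductions to target set selection [4].

**Theorem 14.** *Let a semi-graphoid model $M$ be given as the list of all its $N$ triplets. Deciding whether it has a basis of at most a given cardinality is NP-complete. For every fixed $0<\delta<1$, approximating $\operatorname{com}(M)$ within a factor $2^{(\log N)^{1-\delta}}$ is NP-hard. Both statements also hold for graphoids.*

**Proof.** The closure of a subset of $M$ stays within $M$ and can be computed in polynomial time. The decision problem is therefore in NP.

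*The program.* Let $\varphi$ have variables $x_1,\dots,x_v$ and at least one gate, all gates being binary. Take one register for each variable. Take $v+1$ copies of the gates, with one register per gate, and let $o_0,\dots,o_v$ be their outputs. A conjunction is expressed by $q\supseteq p^\varnothing\cap p'$, and a disjunction by two rules with the test $[\varnothing,T]$. For each $x_i$, add a separate chain of gates that forms the conjunction of $o_0,\dots,o_v$, and a rule that includes its result in $x_i$.

This program $P$ does not use $\mathbf 1$. Its rules act separately on each $K\subseteq T$, as implications between registers. We claim that the least number of registers that generate all registers under these implications is $\operatorname{opt}(\varphi)$.

A satisfying assignment generates all outputs, then all variables, and then all gates. Conversely, take fewer than $\operatorname{opt}(\varphi)$ registers. Let $\Sigma$ be the set of variables $x_i$ for which $x_i$ itself or a register of its chain was taken. Then $\Sigma$ does not satisfy $\varphi$, and no register was taken from some copy $h$. A variable outside $\Sigma$ cannot be generated before $o_h$, and $o_h$ cannot be generated before such a variable. So $o_h$ is never generated, which proves the claim.

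*The model.* The number $f=|J_P|$ does not depend on $T$. Choose $|T|=r$ with $f\le2^r<2f$. Let $M$ be the closure of $J_P$ together with all triplets $(q\mid K)$.

All parts of $M$ lie in $E(F^{\top})$, where $F^\top$ assigns $2^T$ to every register. Every triplet has a part that mentions all its variables. Each triplet of $M$ therefore lies within one patch of the construction: the cells together with a register, a join, or three consecutive controls of a wire. Hence $N=O(f4^r)=O(f^3)$, and $M$ can be listed in polynomial time.

We will show that

$$\tfrac13\,2^r\operatorname{opt}(\varphi)\ \le\ \operatorname{com}(M)\ \le\ 2\cdot2^r\operatorname{opt}(\varphi).\tag{3}$$

For the upper bound, take $J_P$ and the triplets $(x_i\mid K)$ for all $K$ and all true variables of an optimal assignment. By Lemma 9, these form a basis.

For the lower bound, we inspect the sets of Lemmas 5 and 6 with trivial tests and $X=\varnothing$. Membership of $(ij\mid L)$ in $E(F)$ does not depend on $F$ if $i$ or $j$ is a cell. Otherwise it depends on $F$ only through the set of registers that contain $L\cap T$, and it does so monotonically. Within one patch, at most three registers matter, namely those of a single rule.

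Let $\theta=\langle A,B\mid C\rangle$ belong to a basis of $M$. If $AB$ contains no cell, all its parts have the same set $K=C\cap T$ of conditioning cells. We charge to $\theta$ the pairs $(q,K)$ for the at most three registers that matter in its patch. Then $\operatorname{el}(\theta)\subseteq E(F)$ for every solution with $K\in F_q$ for these pairs.

If $AB$ contains a cell $t$, we claim that $\operatorname{el}(\theta)\subseteq E(F)$ for every solution $F$. Only parts $(ij\mid L)$ with two controls $i,j$ need attention. Let $L'$ differ from $L$ exactly in $t$. The parts $(ij\mid L)$ and $(ij\mid L')$ lie in a square whose other two members are parts of $\theta$ with $t$ in their pair. Those two members belong to every $E(F)$, so $E(F)$ contains both or neither of $(ij\mid L)$ and $(ij\mid L')$.

Now take the solution in which every register is $\{L'\cap T\}$. Its set contains $(ij\mid L')$, and hence $(ij\mid L)$, although no register contains $L\cap T$. By monotonicity, $(ij\mid L)$ lies in every $E(F)$, as claimed.

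Let $F$ be the least solution with $K\in F_q$ for all charged pairs. Then $E(F)$ contains all parts of the basis, and hence all parts of $M$. So $F=F^\top$. For each $K$, at least $\operatorname{opt}(\varphi)$ pairs $(q,K)$ must therefore have been charged. Since each basis triplet was charged at most three pairs, (3) follows.

As $N$ is polynomial in $|\varphi|$, we have $6\cdot2^{(\log N)^{1-\delta}}\le2^{(\log|\varphi|)^{1-\delta/2}}$ for large formulas. The hardness statements now follow from (3) and [5]. All sets $E(F)$ are strongly closed, so the proof applies to graphoids as well. □

## 6. Conclusions and further research

We have shown that minimising a semi-graphoid basis is EXPTIME-complete, already for a target of two triplets, and that its time complexity is doubly exponential in the number of starting triplets. The gap between constructed and minimum bases observed in [8] can thus not be closed by any polynomial-time algorithm. Unless $\mathrm P=\mathrm{NP}$, it cannot be closed in polynomial time even after the full closure has been listed.

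These are worst-case results for the formal closure. We do not claim that all models in our reductions are induced by probability distributions, and the complexity of minimisation for such models remains to be determined. Our proofs also leave open the complexity of deciding whether a single triplet suffices, and whether Theorem 10 holds for graphoids, since its final closed set was verified for E1 only.
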